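# A SHARP TRUNCATION THRESHOLD FOR WARMSTARTED INTERIOR-POINT SOLUTION OF SQP SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the truncated sequential quadratic programming (SQP) method of Izmailov and Solodov, subproblems are solved by an infeasible predictor-corrector interior-point method. The solver may be stopped when its path-following parameter equals $\rho^q$, where $\rho$ is the current optimality residual and $q>2$. Those authors conjectured that inexact solves supply good starting points for the next subproblem. We determine for which $q$ this is so when each solve resumes from the last interior iterate of the preceding one. The analysis is local and uses unit steps and exact Hessians. It assumes Lipschitz-continuous second derivatives, unique multipliers, and positive definiteness of the Hessian of the Lagrangian on the null space of the equality constraints, but not strict complementarity. For $2<q\le 6$ and $n$ variables, accuracy $\varepsilon\to0$ is reached in $O(\sqrt n\log(1/\varepsilon))$ interior-point iterations in total, with a constant independent of the problem. For $q>6$, this number is $\Omega((q-6)2^n\log(1/\varepsilon))$ on a problem whose Hessian is arbitrarily close to the identity, for a set of starting points of density one at the solution. The upper bound rests on a new estimate for the predictor-corrector method on solvable convex quadratic programs, valid from any well-centered infeasible point. For starting points that dominate a solution, it replaces the classical factor $n$ by $\sqrt n$. An example shows that its dependence on the starting point cannot be improved in general.

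**Key words.** truncated sequential quadratic programming, infeasible interior-point method, warm start, iteration complexity, lower bound

**AMS subject classifications.** 90C30, 90C51, 90C55, 90C60

## 1. Introduction

This paper asks how accurately the subproblems of a sequential quadratic programming (SQP) method may be solved by an interior-point (IP) method, if the last IP iterate is to start the next solve. The problem is

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\quad x\ge0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ and $h:\mathbf R^n\to\mathbf R^l$ have locally Lipschitz-continuous second derivatives. With $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$ and $u=(x,\lambda,\mu)$, put

$$F(u)=\Big(\frac{\partial L}{\partial x}(x,\lambda)-\mu,\ h(x)\Big),\qquad \rho(u)=\|(F(u),\min\{x,\mu\})\|.$$

The zeros of $\rho$ are the Karush–Kuhn–Tucker (KKT) points of (1.1). The SQP subproblem at $u^k$ is the quadratic program (QP)

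$$\begin{aligned}&\text{minimize}&&\langle f'(x^k),x-x^k\rangle+\tfrac12\Big\langle \frac{\partial^2L}{\partial x^2}(x^k,\lambda^k)(x-x^k),x-x^k\Big\rangle\\&\text{subject to}&&h(x^k)+h'(x^k)(x-x^k)=0,\quad x\ge0.\end{aligned}\tag{1.2}$$

In their truncated SQP (tSQP) method, Izmailov and Solodov [11] apply an infeasible predictor-corrector method to (1.2). A single parameter $\sigma$, which we call the *level*, governs both the products $x_j\mu_j$ and the residual of the linear equations. The solver is stopped early, and its iterate is "purified" so that complementarity holds exactly. One of the stopping rules in [11, section 2.2] prescribes the final level

$$\bar\sigma_k=\rho(u^k)^q,\qquad q>2. \tag{1.3}$$

Nothing there restricts $q$ from above. However, the solver is assumed to start from a point that dominates a solution componentwise, which a warm start cannot be expected to do. The same section closes with the informal conjecture that inexactness helps in finding interior starting points for the next subproblem.

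We make this conjecture quantitative for the most direct warm start, in which the last unpurified iterate is reused as it is. The results concern the local method with unit steps.

* For a solvable convex QP with a full rank constraint matrix, the solver reduces the level by the factor $\exp(-\ell)$, $\ell\ge1$, in
$$O\big(\sqrt n\,\ell+\sqrt{\Gamma\ell}\,\big),\qquad \Gamma=\sum_{j=1}^n\Big(\frac{x_j^*}{x^0_j}+\frac{\mu_j^*}{\mu^0_j}\Big), \tag{1.4}$$
iterations. Here $(x^0,\mu^0)$ is any well-centered starting point and $(x^*,\mu^*)$ is any solution (Theorem 3.3). The second term is attained (Proposition 3.4).
* Assume unique multipliers and the second-order condition (4.1), which makes the subproblems convex. If $2<q\le6$, the whole warmstarted run takes $O(\sqrt n\log(1/\varepsilon))$ IP iterations as $\varepsilon\to0$. This is the order of the bound for a single QP (Theorem 4.3).
* If $q>6$, the run can take $\Omega((q-6)2^n\log(1/\varepsilon))$ iterations under the same assumptions (Theorem 4.5). The warm start is then exponentially worse than a cold start. The lower bound covers all damped Newton methods that stay in a fixed neighborhood of the same path.

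Here is an informal reason for the number six. Write $\rho_k=\rho(u^k)$. The solution of subproblem $k$ lies within $O(\rho_k^2)$ of the solution of (1.1), while the warm start has a residual of order $\rho_k$. Weakly active bounds therefore begin to switch only after that residual has been multiplied by about $\rho_k$. The level is then $\rho_k\bar\sigma_{k-1}$. The barrier smooths out switches of size $\rho_k^2$ if the level is at least of order $\rho_k^4$. This requires $\bar\sigma_{k-1}\gtrsim\rho_k^3\approx\rho_{k-1}^6$.

It has long been observed that IP methods restart better from moderately accurate points than from very accurate ones [6, 7]. Yildirim and Wright [21] bound the data perturbations that can be absorbed at a given level and derive iteration bounds from this. A recent analysis for slowly varying conic problems is [10]. Local convergence of SQP with inexact IP solves is also studied in [12]. We are not aware of earlier lower bounds for warm starts along an SQP trajectory.

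For infeasible predictor-corrector methods with a dominating starting point, the best bound we know is $O(n\ell)$ [13, 17], [3, Chapter 22]. The factor $\sqrt n$ is known for nearly feasible starting points and for the homogeneous embedding [20], which follows another path. Roos [18] conjectured a pointwise estimate that would give $\sqrt n$ for a full-step infeasible method, and Gu and Roos [8] disproved it. Our estimate holds on average along the path. Since $\Gamma\le n$ for a dominating point, (1.4) gives $O(\sqrt n\,\ell)$. The device of counting iterations by path length is taken from [16]. Bounding a length through the integral of the squared speed appears in [15], and a related square-root gain for unconstrained self-concordant minimization is obtained in [4].

Lower bounds for cold-started methods include [19] and the exponential bound of [1]. The latter needs exponentially many digits of accuracy, whereas here the cost *per digit* is exponential. Our example is built from a complementarity problem with exponentially many changes of basis, in the tradition of Murty [14] and Fathi [5].

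Section 2 states the algorithms and the class of solvers covered by the lower bounds. Section 3 treats a single QP. Section 4 contains the local analysis of tSQP on both sides of the threshold.

Products, quotients, and inequalities of vectors are componentwise, and $\mathbf 1$ is the vector of ones. Unmarked norms are Euclidean. A primal-dual point is written $w=(x,\lambda,\mu)$, and a direction is written $d=(d_x,d_\lambda,d_\mu)$. When $x>0$ and $\mu>0$, we set

$$\|d\|_w^2=\|d_x/x\|^2+\|d_\mu/\mu\|^2 .$$

## 2. The warmstarted tSQP algorithm

We first describe the outer iteration for a general solver, and then the predictor-corrector solver.

### 2.1. The generic algorithm

Consider the QP

$$\text{minimize }\langle a,x\rangle+\tfrac12\langle Hx,x\rangle\quad\text{subject to }Ax=b,\quad x\ge0, \tag{2.1}$$

with $H$ symmetric. Its KKT conditions are $R(w)=0$ and $\min\{x,\mu\}=0$, where

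$$R(w)=(a+Hx+A^{\mathrm T}\lambda-\mu,\ Ax-b).$$

For subproblem (1.2), this affine mapping is $R_k(w)=F(u^k)+F'(u^k)(w-u^k)$. A starting pair $(\sigma_0,w^0)$, with $\sigma_0$, $x^0$, and $\mu^0$ positive, determines the convex set

$$\mathcal F=\{(\sigma,w)\mid \sigma>0,\ x>0,\ \mu>0,\ R(w)=(\sigma/\sigma_0)R(w^0)\},$$

which is the perturbed feasible set of [11, (2.19)].

**DEFINITION 2.1.** *Let $K\ge3$. A $K$-run with $N$ steps from $(\sigma_0,w^0)$ to the level $\bar\sigma$ is a sequence $(\sigma_i,w^i)\in\mathcal F$, $i=0,\dots,N$, such that $\sigma_0\ge\dots\ge\sigma_N=\bar\sigma$ and*

$$x^i\mu^i\le K\sigma_i\mathbf 1\quad(i\le N),\qquad x^{i+1}\le Kx^i,\quad \mu^{i+1}\le K\mu^i\quad(i<N).$$

The growth conditions are automatic for Newton steps. Indeed, if $\mu d_x+xd_\mu=\gamma\sigma\mathbf 1-x\mu$ and $\gamma,t\in[0,1]$, then

$$\frac{x+td_x}{x}+\frac{\mu+td_\mu}{\mu}=(2-t)\mathbf 1+\frac{t\gamma\sigma\mathbf 1}{x\mu}.$$

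Thus every damped Newton method with nonincreasing levels produces $K$-runs, provided its iterates lie in $\mathcal F$ and satisfy $\sigma/(K-1)\le x_j\mu_j\le K\sigma$. For a suitable $K$, this covers each of the neighborhoods in [11, (2.20)].

To *purify* a point is to replace $\mu_j$ by zero if $x_j\ge\mu_j$, and $x_j$ by zero otherwise, for each $j$.

**ALGORITHM 2.1 (warmstarted tSQP).** Choose $q>2$, $K\ge3$, and $u^0$. Choose $\bar\sigma_{-1}>0$ and a point $v^0$ whose $x$- and $\mu$-parts are positive and have product $\bar\sigma_{-1}\mathbf 1$. For $k=0,1,\dots$, do the following.

1. Set $\rho_k=\rho(u^k)$. If $\rho_k=0$, stop. Otherwise set $\bar\sigma_k=\rho_k^q$.
2. Perform a $K$-run for (1.2) from $(\bar\sigma_{k-1},v^k)$ to the level $\bar\sigma_k$. Let $v^{k+1}$ be its last point.
3. Obtain $u^{k+1}$ by purifying $v^{k+1}$.

By the *trace* of a run we mean the polygonal line through its points. It lies in $\mathcal F$. Both of our lower bounds use the following fact.

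**LEMMA 2.2.** *On the trace of a $K$-run, $x\mu\le2K^2\sigma\mathbf 1$. Suppose that the trace contains $m$ nonoverlapping arcs, along each of which some component of $(x,\mu)$ grows by a factor of at least $G$. Then the run has at least $m(\log_KG-1)$ steps.*

*Proof.* At the point with weights $1-t$ and $t$ between iterates $i$ and $i+1$,

$$x\mu\le\big((1-t)^2+2Kt(1-t)\big)x^i\mu^i+t^2x^{i+1}\mu^{i+1}\le2K^2\big((1-t)\sigma_i+t\sigma_{i+1}\big)\mathbf 1 .$$

Parametrize the trace by $[0,N]$, with the iterates at the integers. Within one segment, a component grows by a factor of at most $K$. Between parameters $\tau<\tau'$ it therefore grows by at most $K^{\lfloor\tau'\rfloor-\lfloor\tau\rfloor+1}$. The differences $\lfloor\tau'\rfloor-\lfloor\tau\rfloor$ of nonoverlapping arcs sum to at most $N$. □

### 2.2. The predictor-corrector solver

Here and in section 3 we assume that

$$A\text{ has full row rank},\quad H\text{ is positive semidefinite on }\ker A,\quad\text{(2.1) has a KKT point }w^*. \tag{2.2}$$

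Fix $\theta\in(0,1/2]$ and let

$$\mathcal N(\theta)=\{(\sigma,w)\in\mathcal F\mid\|x\mu-\sigma\mathbf 1\|\le\theta\sigma\}.$$

This is the customary Euclidean neighborhood. It is contained in the componentwise one written in [11]. The method below is the standard one (see [3, Chapter 22]), with the last step shortened so as to end at the prescribed level.

**ALGORITHM 2.2 (predictor-corrector).** Start from $(\sigma,w)=(\sigma_0,w^0)\in\mathcal N(\theta)$, with a target $\bar\sigma\in(0,\sigma_0)$. While $\sigma>\bar\sigma$, repeat the following iteration.

1. Solve $R'd=0$, $\mu d_x+xd_\mu=\sigma\mathbf 1-x\mu$. Replace $w$ by $w+d$.
2. Solve $R'd=-R(w)$, $\mu d_x+xd_\mu=-x\mu$. Take the largest $t\in[0,1-\bar\sigma/\sigma]$ for which the segment from $(\sigma,w)$ to $((1-t)\sigma,w+td)$ lies in $\mathcal N(\theta)$. Move to the end of this segment.

If $R'd=0$, then $Ad_x=0$ and

$$\langle d_x,d_\mu\rangle=\langle Hd_x,d_x\rangle\ge0. \tag{2.3}$$

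Consequently, for such $d$ and any positive $x$ and $\mu$,

$$\sum_jx_j\mu_j\big[(d_x/x)_j^2+(d_\mu/\mu)_j^2\big]\le\sum_jx_j\mu_j\,(d_x/x+d_\mu/\mu)_j^2. \tag{2.4}$$

Together with the rank condition, this shows that both linear systems are nonsingular. In step 1, it also gives

$$\|d_xd_\mu\|\le\frac{\theta^2\sigma}{2(1-\theta)}\le\frac{\theta\sigma}2 .$$

Along that step the products equal $(1-t)x\mu+t\sigma\mathbf 1+t^2d_xd_\mu$, $t\in[0,1]$, so they remain within $\theta\sigma$ of $\sigma\mathbf 1$. Hence positivity is preserved, and step 1 ends in $\mathcal N(\theta/2)$. Algorithm 2.2 thus generates $3$-runs, with two steps per iteration.

## 3. Complexity of the solver from a general starting point

For each $\sigma\in(0,\sigma_0]$ there is a unique *central point* $w(\sigma)$ such that $(\sigma,w(\sigma))\in\mathcal F$ and $x(\sigma)\mu(\sigma)=\sigma\mathbf 1$.

To see this, put $\tilde w=(\sigma/\sigma_0)w^0+(1-\sigma/\sigma_0)w^*$, so that $(\sigma,\tilde w)\in\mathcal F$. The equation defining $\mathcal F$ at level $\sigma$ corresponds to a QP with shifted $a$ and $b$. On the affine set given by its equality constraints, the objective is convex and is bounded below by $\langle\tilde\mu,x\rangle$ plus a constant. After adding $-\sigma\sum_j\ln x_j$, it has a unique minimizer, which yields $w(\sigma)$. By the implicit function theorem, $w(\cdot)$ is smooth.

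Define the speed of this path, and a measure of the quality of a point, by

$$s(\sigma)=\|\sigma w'(\sigma)\|_{w(\sigma)},\qquad\Gamma(w)=\sum_{j=1}^n\Big(\frac{x_j^*}{x_j}+\frac{\mu_j^*}{\mu_j}\Big).$$

The key observation is that the speed can exceed $\sqrt n$ only while $\Gamma$ is being reduced along the path.

**PROPOSITION 3.1.** *Under (2.2), for every $\sigma\in(0,\sigma_0]$,*

$$\frac n2\le s(\sigma)^2\le n+2\sigma\frac{d}{d\sigma}\Gamma(w(\sigma)). \tag{3.1}$$

*Proof.* Let $w=w(\sigma)$ and $d=-\sigma w'(\sigma)$. Differentiating the equations of the path gives $R'd=-R(w)$ and $d_x/x+d_\mu/\mu=-\mathbf 1$. The second relation implies $s^2\ge n/2$, and also

$$s^2=n-\frac2\sigma\langle d_x,d_\mu\rangle,\qquad (x+d_x)(\mu+d_\mu)=d_xd_\mu .$$

Since $R(w+d)=0=R(w^*)$, inequality (2.3) applies to $w+d-w^*$. Using $\langle x^*,\mu^*\rangle=0$, we obtain

$$\langle d_x,d_\mu\rangle\ge\langle x+d_x,\mu^*\rangle+\langle x^*,\mu+d_\mu\rangle=g(\sigma)-\sigma g'(\sigma),$$

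where $g(\sigma)=\langle x(\sigma),\mu^*\rangle+\langle x^*,\mu(\sigma)\rangle=\sigma\Gamma(w(\sigma))$. The right-hand side equals $-\sigma^2\frac d{d\sigma}\Gamma(w(\sigma))$, and (3.1) follows. □

To pass from the path to the iterates, we compare them componentwise.

**LEMMA 3.2.** *Assume (2.2). If $(\sigma,w)\in\mathcal N(1/2)$ and $\sigma\le\sigma_0$, then all components of $x/x(\sigma)$ and $\mu/\mu(\sigma)$ lie in $[1/6,3]$.*

*Proof.* Denote these two vectors by $\alpha$ and $\beta$. Then $\|\alpha\beta-\mathbf 1\|\le1/2$. Applying (2.3) to $w-w(\sigma)$ gives $\sum_j(\alpha_j-1)(\beta_j-1)\ge0$. Equivalently,

$$\sum_j\big(\sqrt{\alpha_j}-\sqrt{\beta_j}\big)^2\le\sum_j\big(\sqrt{\alpha_j\beta_j}-1\big)^2,$$

and the right-hand side is at most $1/4$. Hence $\alpha_j+\beta_j\le1/4+2\sqrt{3/2}<3$. The lower bounds follow from $\alpha_j\beta_j\ge1/2$. □

**THEOREM 3.3.** *Assume (2.2), and put $\ell=\ln(\sigma_0/\bar\sigma)$ and $C_\theta=106/\sqrt\theta$. Algorithm 2.2 stops after at most*

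$$1+C_\theta\sqrt{\ell\,\big(n\ell+6\Gamma(w^0)\big)} \tag{3.2}$$

*iterations. In particular, if $x^*\le x^0$, $\mu^*\le\mu^0$, and $\ell\ge1$, the number of iterations is at most $1+3C_\theta\sqrt n\,\ell$.*

*Proof.* Consider step 2 of an iteration, taken from $(\sigma,w)\in\mathcal N(\theta/2)$ along $d$. Since $d_x/x+d_\mu/\mu=-\mathbf 1$, we have $\|d\|_w^2\ge n/2$. Therefore

$$t_0=\frac{\sqrt\theta}{2\|d\|_w}\le\frac12 .$$

Let $t\in[0,t_0]$ and $\tau=(1-t)\sigma$. The step $td$ changes each component of $(x,\mu)$ by at most half of its value. The new products are $(1-t)x\mu+t^2d_xd_\mu$. Because $x\mu\le\frac54\sigma\mathbf 1$,

$$t^2\|d_xd_\mu\|\le\tfrac58\sigma t_0^2\|d\|_w^2=\tfrac5{32}\theta\sigma\le\tfrac12\theta\tau .$$

Thus $(\tau,w+td)\in\mathcal N(\theta)$. It follows that the stepsize is at least $t_0$, unless the iteration is the last one. Moreover, Lemma 3.2 gives $x(\tau)\le9x$ and $\mu(\tau)\le9\mu$.

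Put $\tilde d=-\sigma w'(\tau)$. Then $\|\tilde d\|_w\le9(\sigma/\tau)s(\tau)\le18s(\tau)$, and $R'(d-\tilde d)=0$. Apply (2.4) to $d-\tilde d$, noting that the weights $x_j\mu_j$ lie in $[\frac34\sigma,\frac54\sigma]$. Since $\sqrt n\le\sqrt2\,s(\tau)$, we get

$$\|d-\tilde d\|_w\le\sqrt{5/3}\,\big(\sqrt n+\sqrt2\,\|\tilde d\|_w\big)\le19\sqrt{10/3}\;s(\tau)\le35s(\tau).$$

Hence $\|d\|_w\le53s(\tau)$ for all $\tau\in[(1-t_0)\sigma,\sigma]$, and

$$\int_{(1-t_0)\sigma}^{\sigma}s(\tau)\frac{d\tau}\tau\ge\frac{t_0\|d\|_w}{53}=\frac1{C_\theta}.$$

For the iterations other than the last, these intervals do not overlap and lie in $[\bar\sigma,\sigma_0]$. On the other hand, the Cauchy–Schwarz inequality, (3.1), and $\Gamma\ge0$ give

$$\Big(\int_{\bar\sigma}^{\sigma_0}s(\tau)\frac{d\tau}\tau\Big)^2\le\ell\int_{\bar\sigma}^{\sigma_0}s(\tau)^2\frac{d\tau}\tau\le\ell\,\big(n\ell+2\Gamma(w(\sigma_0))\big).$$

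By Lemma 3.2, $\Gamma(w(\sigma_0))\le3\Gamma(w^0)$. This proves (3.2). For a dominating starting point, $x^*\mu^*=0$ implies $\Gamma(w^0)\le n$. □

The next example shows that the term containing $\Gamma$ is of the right order, both in $\Gamma$ and in $\ell$.

**PROPOSITION 3.4.** *Let $K\ge3$ and $\ell\ge2$, and let $m\ge\ell^2$ be an integer. There exist a linear program satisfying (2.2), with $n=2m$, and a starting pair with $\sigma_0=1$ and $x^0\mu^0=\mathbf 1$, such that*

$$20K^4m^2\le\ell\,\Gamma(w^0)\le80K^4m^2$$

*and every $K$-run to the level $\exp(-\ell)$ has at least*

$$m\ge\frac{\sqrt{\ell\,(n\ell+6\Gamma(w^0))}}{22K^2}$$

*steps.*

*Proof.* Put $\delta=(\ell-1)/(2m)\le1$ and $\Lambda=5K^4/\delta$. For $j=1,\dots,m$, let $\tau_j=\exp(-1-(2j-1)\delta)<1/2$. Consider the problem

$$\text{minimize }\sum_{j=1}^m(y_j+z_j)\quad\text{subject to }y-z=b,\quad y\ge0,\quad z\ge0 .$$

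Denote the multipliers of the bounds by $\alpha$ and $\beta$. Start from

$$y_j=\Lambda,\quad\alpha_j=1/\Lambda,\quad\beta_j=2-1/\Lambda,\quad z_j=1/\beta_j,\quad\lambda_j=\alpha_j-1 .$$

This point satisfies the dual equations. Let $g\in[\Lambda-1,\Lambda]$ be the common initial value of $y_j-z_j$, and choose $b_j=-g\tau_j/(1-\tau_j)\in[-\Lambda,0)$.

The solution has $y^*=0$, $z^*=-b$, $\alpha^*=2\cdot\mathbf 1$, and $\beta^*=0$. Hence $2\Lambda m\le\Gamma(w^0)\le4\Lambda m$, which gives the stated bounds on $\ell\,\Gamma(w^0)$. It also gives $\ell(n\ell+6\Gamma(w^0))\le482K^4m^2$.

On $\mathcal F$ we have

$$\alpha_j+\beta_j=2,\qquad y_j-z_j=g\,\frac{\sigma-\tau_j}{1-\tau_j}.$$

At the levels $\sigma=\tau_j\exp(\pm\delta)$, it follows that $|y_j-z_j|\ge g\sigma\delta/2\ge2K^4\sigma$. By Lemma 2.2, the trace has $\alpha_j\le K^{-2}$ at the higher of these levels. At the lower one it has $\beta_j\le K^{-2}$, and so $\alpha_j\ge1$. The $m$ intervals between these pairs of levels tile $[\exp(-\ell),\exp(-1)]$. It remains to apply Lemma 2.2 with $G=K^2$. □

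## 4. Local analysis of warmstarted tSQP

Let $\bar u=(\bar x,\bar\lambda,\bar\mu)$ be a KKT point of (1.1). As in [11], the strict Mangasarian–Fromovitz constraint qualification (SMFCQ) means that $(\bar\lambda,\bar\mu)$ is the only multiplier associated with $\bar x$. It implies that $h'(\bar x)$ has full row rank and that $h'(\bar x)(\tilde x-\bar x)=0$ for some $\tilde x>0$. We also use the condition

$$\Big\langle\frac{\partial^2L}{\partial x^2}(\bar x,\bar\lambda)\xi,\xi\Big\rangle>0\qquad\forall\,\xi\in\ker h'(\bar x)\setminus\{0\}. \tag{4.1}$$

This is [11, (2.13)]. It is stronger than the second-order condition of [11, Theorem 4.4], and it supplies the convexity that the IP solver needs.

Below, $c$ denotes positive constants that may change from line to line. They, and the constants in $O(\cdot)$ within the proofs, may depend on the problem, $q$, $K$, and $v^0$, but not on $k$ or $u^0$.

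### 4.1. Auxiliary results

Under SMFCQ and second-order sufficiency, and hence under SMFCQ and (4.1), the following error bound holds near $\bar u$ (see [2, 9]):

$$c^{-1}\rho(u)\le\|u-\bar u\|\le c\rho(u). \tag{4.2}$$

The next lemma is a form of the usual perturbed SQP estimate. Convexity makes a localization condition unnecessary.

**LEMMA 4.1.** *Assume SMFCQ and (4.1). There is $\delta>0$ such that subproblem (1.2) satisfies (2.2) whenever $\|u^k-\bar u\|\le\delta$. In that case, every $w$ with $\min\{x,\mu\}=0$ and $\|R_k(w)\|\le\delta$ satisfies*

$$\|w-\bar u\|\le c\big(\rho(u^k)^2+\|R_k(w)\|\big). \tag{4.3}$$

*Proof.* Take any QP of the form (2.1) whose data are close to those of the subproblem at $\bar u$. Its matrix $A$ has full row rank, its matrix $H$ is uniformly positive definite on $\ker A$, and it has a feasible point $\hat x$ close to $\tilde x$. Thus (2.2) holds, and the minimizers $x$ of these QPs are uniformly bounded. The multipliers are uniformly bounded as well, by the rank condition and the identity $\langle\mu,\hat x\rangle=\langle a+Hx,\hat x-x\rangle$.

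The only KKT point of the subproblem at $\bar u$ is $\bar u$. Hence the KKT points of the nearby QPs tend to $\bar u$ as their data converge. The point $w$ in the statement is a KKT point of such a QP, with $a$ and $b$ shifted according to $R_k(w)$. It is therefore as close to $\bar u$ as we wish if $\delta$ is small. By (4.2) and Taylor's formula,

$$\|w-\bar u\|\le c\|F(w)\|\le c\big(\|R_k(w)\|+\|u^k-\bar u\|^2+\|w-\bar u\|^2\big).$$

Absorbing the last term gives (4.3). □

We now show that the outer iteration converges rapidly for every $q>2$. The threshold at six concerns only the cost of the inner iterations.

**PROPOSITION 4.2.** *Assume SMFCQ and (4.1). Fix $q>2$, $K$, and $v^0$, and put $p=\min\{2,q/2\}$. Let $u^0$ be close enough to $\bar u$. Whatever $K$-runs are used, at each iteration of Algorithm 2.1 with $\rho_k>0$ the subproblem satisfies (2.2), we have $\bar\sigma_k<\bar\sigma_{k-1}$, and*

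$$\rho_{k+1}+\|u^{k+1}-\bar u\|+\|v^{k+1}-\bar u\|\le c\rho_k^{p}\le\rho_k/2,\qquad\|R_k(u^{k+1})\|\le c\rho_k^{q/2}. \tag{4.4}$$

*Proof.* Let $\nu_k=\bar\sigma_k/\bar\sigma_{k-1}$. We show by induction that $u^k$ stays close to $\bar u$ and that $\nu_k\le\rho_k^{p-1}<1$. For $k=0$ this holds because $\nu_0=\rho_0^q/\bar\sigma_{-1}$.

Assume it for some $k$. Purification moves $v^{k+1}$ by at most $(nK\bar\sigma_k)^{1/2}$. For $k\ge1$, the same bound at the previous iteration gives $\|R_k(v^k)\|\le\rho_k+c\bar\sigma_{k-1}^{1/2}$. Since $R_k(v^{k+1})=\nu_kR_k(v^k)$, we obtain

$$\|R_k(u^{k+1})\|\le\nu_k\rho_k+c\rho_k^{q/2}. \tag{4.5}$$

This also holds for $k=0$, as $\|R_0(v^0)\|\le c$. The right-hand side of (4.5) is at most $c\rho_k^p$. Lemma 4.1 and (4.2) now give the first part of (4.4), with a constant independent of $k$.

If $\rho_{k+1}>0$, it follows that

$$\nu_{k+1}=(\rho_{k+1}/\rho_k)^q\le c\rho_{k+1}^{(p-1)q/p}. \tag{4.6}$$

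Since $q/p\ge2$, this is at most $\rho_{k+1}^{p-1}$ when $\rho_0$ is small. The induction is complete.

For $q\le4$, the second part of (4.4) has already been shown. For $q>4$, (4.6) and the formula for $\nu_0$ give $\nu_k\le c\rho_k^{q/2}$, and the claim follows from (4.5). □

In particular, the truncation test [11, (2.15)] holds with the forcing function $\varphi(t)=ct^{q/2}$.

### 4.2. The upper bound for $q\le6$

Let $T(\varepsilon)$ be the total number of iterations of Algorithm 2.2 performed before Algorithm 2.1 first has $\rho_k\le\varepsilon$.

**THEOREM 4.3.** *Assume SMFCQ and (4.1). Let $2<q\le6$, or let $q>2$ and $\bar x+\bar\mu>0$. Fix $v^0$, and let the runs in Algorithm 2.1 be generated by Algorithm 2.2. Then, for every $u^0$ close enough to $\bar u$,*

$$\limsup_{\varepsilon\to0}\frac{T(\varepsilon)}{\ln(1/\varepsilon)}\le C_\theta\,q\sqrt n .$$

*Proof.* We may suppose that Algorithm 2.1 does not stop. Each run ends at a point satisfying the centrality condition in $\mathcal N(\theta)$, so Theorem 3.3 applies to the next run.

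Write $v^k=(x,\lambda,\mu)$, and let $w^*$ be a KKT point of subproblem $k\ge1$. By (4.3) and (4.4),

$$\|v^k-\bar u\|\le c\rho_{k-1}^p,\qquad\|w^*-\bar u\|\le c\rho_k^2\le c\rho_{k-1}^{2p}.$$

We estimate the terms of $\Gamma(v^k)$. If $\bar x_j>0$, then $x_j^*/x_j\to1$, and $\mu_j^*=0$ for large $k$. The case $\bar\mu_j>0$ is symmetric. If $\bar x_j=\bar\mu_j=0$, then $x_j\mu_j\ge\bar\sigma_{k-1}/2$ gives

$$\frac{x_j^*}{x_j}+\frac{\mu_j^*}{\mu_j}\le\frac{2(x_j^*\mu_j+\mu_j^*x_j)}{\bar\sigma_{k-1}}\le c\rho_{k-1}^{3p-q}.$$

Here $3p-q=\min\{6-q,q/2\}$. Thus $\Gamma(v^k)$ is bounded under either hypothesis.

By (4.4), $\ell_k=\ln(\bar\sigma_{k-1}/\bar\sigma_k)\to\infty$. By Theorem 3.3, run $k$ takes at most $(C_\theta\sqrt n+o(1))\ell_k$ iterations. The sum of $\ell_k$ over the indices with $\rho_k>\varepsilon$ telescopes and is at most $\ln\bar\sigma_{-1}+q\ln(1/\varepsilon)$. The assertion follows. □

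### 4.3. The lower bound for $q>6$

Let $M$ be a symmetric positive definite $m\times m$ matrix, and let $B$ be an $m\times2$ matrix. For $\zeta\in\mathbf R^2$, the complementarity problem

$$\eta=My+B\zeta,\qquad\min\{y,\eta\}=0 \tag{4.7}$$

has a unique solution, which depends Lipschitz-continuously on the constant term. Let $\psi(\zeta)=y_m-\eta_m$ at this solution. The function $\psi$ is positively homogeneous.

**LEMMA 4.4.** *For every $m\ge1$, there exist a symmetric $M$ arbitrarily close to $I$ and a matrix $B$ arbitrarily close to zero with the following property. The function $\beta\mapsto\psi(\beta,1)$ takes nonzero values of alternating sign at some $2^{m-1}+1$ points of $[1/2,2]$, listed in increasing order.*

*Proof.* Define linear forms in $(y,\zeta)$ by

$$z_1=3(\zeta_1-\zeta_2),\qquad z_{j+1}=4y_j-2z_j-(\zeta_1+\zeta_2),\quad j<m .$$

Then $y-z=(I+E)y+B_0\zeta$, where $E$ is strictly lower triangular. Consider the problem

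$$\eta=(I+E)y+B_0\zeta,\qquad\min\{y,\eta\}=0. \tag{4.8}$$

It is solved by forward substitution, with $y_j=\max\{z_j,0\}$. Hence $z_{j+1}=2|z_j|-(\zeta_1+\zeta_2)$.

Take $\zeta=(\beta,1)$. As $\beta$ increases from $1/2$ to $2$, the number $z_1/(\beta+1)$ increases from $-1$ to $1$. The number $z_m/(\beta+1)$ is its image under $m-1$ iterations of the map $t\mapsto2|t|-1$. This iterated map takes the values $\pm1$ alternately at $2^{m-1}+1$ equally spaced points of $[-1,1]$. Since $z_m=y_m-\eta_m$, problem (4.8) has the required sign pattern.

To make the matrix symmetric, let $D=\operatorname{diag}(\delta,\delta^2,\dots,\delta^m)$ and set

$$M=I+DED^{-1}+(DED^{-1})^{\mathrm T},\qquad B=DB_0 .$$

Then $M\to I$ and $B\to0$ as $\delta\to0+$. In the variables $D^{-1}y$ and $D^{-1}\eta$, problem (4.7) becomes (4.8) with $E$ replaced by $E+E_\delta$, where $E_\delta=D^{-2}E^{\mathrm T}D^2\to0$.

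Forward substitution shows that the solution $y^\circ$ of (4.8) depends Lipschitz-continuously on the constant term. Treating $E_\delta D^{-1}y$ as a change in that term gives

$$\|D^{-1}y-y^\circ\|\le C\|E_\delta\|\,\|D^{-1}y\|,$$

with $C$ independent of $\delta$. So the rescaled solutions converge to those of (4.8), and the finitely many signs persist for small $\delta$. □

We use two equality constraints to drive every warmstarted run through all these sign changes. Let $n=m+2$. Write $x=(1+\zeta_1,1+\zeta_2,y)$, and consider

$$\begin{aligned}&\text{minimize}&&\tfrac12\|\zeta\|^2+\tfrac12\langle My,y\rangle+\langle B\zeta,y\rangle\\&\text{subject to}&&\zeta_1+\zeta_2^2=0,\quad\zeta_2+\zeta_1^2=0,\quad x\ge0,\end{aligned}\tag{4.9}$$

with $M$ and $B$ from Lemma 4.4. We take $M-I$ and $B$ small, so that the Hessian of the objective is positive definite and as close to the identity as desired.

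The solution is $\zeta=0$, $y=0$, with zero multipliers. The gradients of the active constraints are orthonormal there, so SMFCQ and (4.1) hold. The $m$ bounds on $y$ are weakly active. Define the open set

$$U=\Big\{u\ \Big|\ \rho(u)<\|\zeta\|_\infty^{9/10},\quad\big||\zeta_1|-|\zeta_2|\big|>\|\zeta\|_\infty^{3/2}\Big\}.$$

It contains an initial open segment of every ray from $\bar u$ along which $|\zeta_1|\ne|\zeta_2|$. Hence $U$ has Lebesgue density one at $\bar u$.

**THEOREM 4.5.** *Let $n\ge3$, $q>6$, and $K\ge3$, and fix $v^0$. Apply Algorithm 2.1 to (4.9) from any $u^0\in U$ close enough to $\bar u$. Whatever $K$-runs are used, the algorithm does not stop, and the number $N_k$ of steps in run $k$ satisfies*

$$\liminf_{k\to\infty}\frac{N_k}{\ln(1/\rho_k)}\ge\frac{(q-6)\,2^{n-4}}{\ln K}. \tag{4.10}$$

*If the runs are generated by Algorithm 2.2, then*

$$\liminf_{\varepsilon\to0}\frac{T(\varepsilon)}{\ln(1/\varepsilon)}\ge\frac{(q-6)\,2^{n-6}}{\ln3}. \tag{4.11}$$

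*Proof. Step 1: the outer iterates.* Let $\zeta^k$ be the $\zeta$-part of $u^k$, and put $a_k=\|\zeta^k\|_\infty\le c\rho_k$. The equality-constraint block of $R_k(w)$ is

$$J_k\zeta-\big((\zeta_2^k)^2,(\zeta_1^k)^2\big),\qquad J_k=\begin{pmatrix}1&2\zeta_2^k\\2\zeta_1^k&1\end{pmatrix}. \tag{4.12}$$

By (4.4), $\|R_k(u^{k+1})\|\le c\rho_k^3$. Suppose that $\rho_k<a_k^{9/10}$, as is true for $k=0$. Then

$$\zeta^{k+1}=\big((\zeta_2^k)^2,(\zeta_1^k)^2\big)+O(a_k^{27/10}),\qquad a_{k+1}=a_k^2\big(1+O(a_k^{7/10})\big). \tag{4.13}$$

The mapping $F$ is quadratic, and each of its quadratic terms contains a component of $\zeta$. Therefore

$$\rho_{k+1}\le\|R_k(u^{k+1})\|+c\|\zeta^{k+1}-\zeta^k\|\,\|u^{k+1}-u^k\|\le c\rho_k^3+ca_k\rho_k\le ca_k\rho_k .$$

In particular, $\rho_{k+1}\le ca_k^{19/10}<a_{k+1}^{9/10}$ if $a_0$ is small. By induction, these estimates hold for all $k$, and $a_k>0$. So the algorithm does not stop.

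The estimates also give $\rho_{k+1}/a_{k+1}\le c\rho_k/a_k$. Thus $|\ln(\rho_k/a_k)|$ grows at most linearly in $k$, while $\ln(1/a_k)$ grows geometrically. Consequently,

$$\rho_k=a_k^{1+o(1)},\qquad\bar\sigma_{k-1}=a_k^{q/2+o(1)},\qquad\bar\sigma_k=a_k^{q+o(1)}. \tag{4.14}$$

Let $\chi_k=\min\{|\zeta_1^k|,|\zeta_2^k|\}/a_k\in[0,1]$. By (4.13), $\chi_{k+1}\le\chi_k^2+ca_k^{7/10}$. We have $\chi_0<1-a_0^{1/2}$, and $c\sum_ka_k^{7/10}<a_0^{1/2}/2$ for small $a_0$. Hence $\sup_k\chi_k<1$. Taking upper limits in the recursion gives $\chi_k\to0$.

Let $e^1,e^2$ be the unit vectors of $\mathbf R^2$. Using (4.13) once more, we find for each large $k$ an ordering $(i,i')$ of $\{1,2\}$ such that

$$\zeta^k=a_k\big(e^i+o(1)\big),\qquad\zeta^{k+1}=a_k^2\big(e^{i'}+o(1)\big). \tag{4.15}$$

*Step 2: the trace of run $k$.* Let $k$ be large. Since $v^k\to\bar u$, purification does not change $x_1$ or $x_2$. So the $\zeta$-part of the trace begins at $\zeta^k$ and ends at $\zeta^{k+1}$. By (4.12) and the definition of $\mathcal F$, it is an affine function of $\sigma$.

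For $\beta\in[1/2,2]$, choose a point $P_\beta$ of the trace at the level

$$\sigma=\beta a_k\bar\sigma_{k-1}+(1-\beta a_k)\bar\sigma_k\le3a_k\bar\sigma_{k-1},$$

where the inequality follows from (4.14). These points occur in the order of decreasing $\beta$. By (4.15), at $P_\beta$ we have

$$\zeta=\beta a_k\zeta^k+(1-\beta a_k)\zeta^{k+1}=a_k^2\big(\beta e^i+e^{i'}+o(1)\big).$$

Let $\eta$ denote the multipliers of $y\ge0$. The block of $R_k$ corresponding to $y$ is $My+B\zeta-\eta$, which does not depend on $k$. Each run starts where the preceding one ended. Hence this block equals $\sigma r$ on all the traces, with one fixed vector $r$.

Put $\tilde y=y/a_k^2$ and $\tilde\eta=\eta/a_k^2$ at $P_\beta$. Lemma 2.2 and (4.14) give

$$\tilde\eta=M\tilde y+B(\beta e^i+e^{i'})+o(1),\qquad\tilde y\tilde\eta\le6K^2\delta_k\mathbf 1, \tag{4.16}$$

where

$$\delta_k=\bar\sigma_{k-1}/a_k^3=\rho_k^{(q-6)/2+o(1)}\to0 .$$

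Purifying $(\tilde y,\tilde\eta)$ changes it by $o(1)$. The result solves (4.7) at $\beta e^i+e^{i'}$, with the constant term perturbed by $o(1)$. By Lipschitz continuity,

$$\tilde y_m-\tilde\eta_m=\psi(\beta e^i+e^{i'})+o(1).$$

*Step 3: counting the steps.* Use Lemma 4.4, together with $\psi(1,\beta)=\beta\psi(1/\beta,1)$ when $i=2$. We obtain $2^{m-1}+1$ successive points $P_\beta$ at which, alternately, $\tilde y_m\ge c_0$ and $\tilde\eta_m\ge c_0$. The constant $c_0>0$ does not depend on $k$. By (4.16), the other member of the pair is at most $6K^2\delta_k/c_0$ at each of these points.

Thus, on each of the $2^{m-1}$ arcs between them, either $y_m$ or $\eta_m$ grows by a factor of at least $c_0^2/(6K^2\delta_k)$. By Lemma 2.2,

$$N_k\ge2^{m-1}\big(\log_K(1/\delta_k)-c\big)=\big(2^{m-2}(q-6)+o(1)\big)\log_K(1/\rho_k).$$

This is (4.10).

Finally, let $k$ be the last index with $\rho_k>\varepsilon$. By (4.13) and (4.14), $\ln(1/\rho_k)\ge(1/2+o(1))\ln(1/\varepsilon)$. For Algorithm 2.2 we may take $K=3$, and $T(\varepsilon)\ge N_k/2$. This gives (4.11). □

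*Remark* 4.1. The subproblems in Theorem 4.5 are not hard in themselves. Suppose Algorithm 2.2 is started on each of them from the fixed pair $(\bar\sigma_{-1},v^0)$. Then $\Gamma$ stays bounded, and by Theorem 3.3 the level $\bar\sigma_k$ is reached within $(C_\theta q\sqrt n+o(1))\ln(1/\rho_k)$ iterations. The exponential factor comes from the warm start. Both theorems of this section are asymptotic for a fixed problem, and we do not estimate when the asymptotic regime begins.

*Remark* 4.2. The value six is tied to reducing the residual and the products at the same rate, as in [11]. Reducing the residual faster does not remove the obstruction. Suppose that the iterates of run $k$ are positive and obey the growth conditions of Definition 2.1, and that the other requirements are relaxed as follows:

* $R_k(w^i)=t_iR_k(v^k)$, where $t_i$ decreases from $1$ to a value in $[0,\bar\sigma_k/\bar\sigma_{k-1}]$;
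* the products are at most $K\bar\sigma_{k-1}$ throughout, and at most $K\bar\sigma_k$ at the end.

Proposition 4.2 and Step 1 use only upper bounds at the last point of each run, so they remain valid. In Step 2, $\zeta$ is an affine function of $t$, and we select $P_\beta$ by the same value of $\zeta$ as before. On the trace, the residual of the $y$-block is $O(\bar\sigma_{k-1})$ and the products are at most $2K^2\bar\sigma_{k-1}$. Hence (4.16) holds with $\delta_k=\bar\sigma_{k-1}/a_k^4$. For $q>8$, we therefore obtain (4.10) with $q-8$ in place of $q-6$. Neither lower bound applies to strategies that first move the starting point to a substantially higher level.
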